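# Sharp Limits of Low-Rank Eigenmatrix Analysis for Toeplitz Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank principal eigenmatrix analysis assumes that the top eigenvector of a $p^2\times p^2$ covariance matrix has low rank once reshaped into a $p\times p$ matrix. A main motivation is the numerical observation that Toeplitz matrices behave this way. We determine how far that observation holds. Among positive semidefinite Toeplitz matrices with $\lambda_2/\lambda_1\le\gamma$, the worst error of the best rank-$k$ approximation has a phase transition at $\gamma=1/2$. Below $1/2$ it has exact order $(kp)^{-\alpha}$, where $\alpha=\frac2\pi\arctan\sqrt{1-\gamma}$. Above $1/2$ it converges to $\sqrt{2\gamma-1}$ whenever $2\le k=o(p)$, so no estimator of sublinear rank is uniformly consistent, even without noise. We also prove that the error never exceeds $\sqrt{\lambda_{k+1}/\lambda_1}$.

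## 1 Introduction

In high dimensions, principal component analysis needs structural assumptions to be consistent. Balasubramanian, Chen, Fan and Wu (2019) proposed an alternative to sparsity: the top eigenvector, reshaped into an *eigenmatrix*, should have low rank. They showed that a rank-truncated power method, SMART-PM, recovers it from a good initializer. Their Assumption 1 asks for two things, an eigengap and an eigenmatrix of exactly low rank.

Their case for the second requirement rests largely on stationary processes. The Fourier eigenvectors of a circulant matrix reshape to rank one. For Toeplitz matrices, their Example 2 reports simulations in which the top eigenmatrix is nearly of rank one. This suggests that for stationary data the rank assumption could be dropped, leaving only the eigengap.

In this paper we find exactly when it can be dropped, and at what cost. Two examples show the obstruction.

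**Example 1 (Periodic White Noise).** Let $Y_0,\dots,Y_{d-2}$ be independent standard normal variables and let $Y_{d-1}=Y_0$, where $d=p^2$. The covariance matrix is Toeplitz, with eigenvalues $2,1,\dots,1,0$. Its top eigenvector $(1,0,\dots,0,1)/\sqrt2$ sits at the two ends of the observation window.

**Example 2 (Filtered Periodic Noise).** Keep a random third of the frequencies of this periodic process. Then $\lambda_2/\lambda_1\approx3/4$, and the top eigenmatrix has two singular values close to $1/2$. The remaining half of its squared norm is spread over singular values of size $O(p^{-1/2})$; see §4.1.

Theorem 1 shows that the ratio $1/2$ in Example 1 is the threshold and that Example 2 is asymptotically extremal. Below the threshold every top eigenmatrix is nearly of rank one, with an error exponent determined by the eigengap.

The classical theory of Toeplitz eigenvalues and eigenvectors fixes a symbol and lets the dimension grow (Grenander and Szegő, 1958; Slepian, 1978; Böttcher et al., 2010). Here the symbol is arbitrary and may depend on the dimension. Kapralov et al. (2022) work in this generality. They approximate the matrix itself by a low-rank Toeplitz matrix, with polylogarithmic losses, whereas we approximate an eigenvector. That sums of few exponentials reshape to low rank is standard in tensor approximation (Khoromskij, 2011). A recent preprint, arXiv:2612.41330, also concerns dominant eigenvectors of Toeplitz covariance matrices. We have seen only a short excerpt of it and cannot compare in detail. We know of no earlier statement of the threshold, the exponent, or Proposition 1.

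Several ideas in the proofs are borrowed. Proposition 1 resembles the theorem of Adamyan, Arov and Krein (1971) on Hankel operators, and it selects a test vector topologically, as in Hersch (1970). The sharp upper bound uses the theory of the angle between past and future (Helson and Szegő, 1960; Helson and Sarason, 1967), which Pavlov (1979) connected to bases of exponentials. The kernel in §4.2 comes from the extremal example for the $1/4$ theorem of Kadec (1964). A similar arctangent exponent occurs in elliptic regularity (Piccinini and Spagnolo, 1972).

**Organization:** §2 sets up the problem and proves a bound valid for every spectrum. §3 states the main theorem and its statistical consequences. §4 constructs the extremal matrices. Appendix A completes the upper bounds.

**Notation:** Throughout, $d=p^2$ and coordinates are numbered from $0$. We write $\|\cdot\|$ for the Euclidean and operator norms. A vector $f\in\mathbb C^d$ is identified with the polynomial $f(z)=\sum_jf_jz^j$. We set $\mathbf e(\zeta)=(1,\zeta,\dots,\zeta^{d-1})^\top$, so that $f(\zeta)=f^\top\mathbf e(\zeta)$. Integrals $\int_{\mathbb T}$ over the unit circle use normalized arc length. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\gamma$.

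**Definition 1 (Rank-$k$ Error).** For $f\in\mathbb C^d$, let $\operatorname{mat}(f)$ be the $p\times p$ matrix with entries $f_{i+jp}$. Let $\varepsilon_k(f)$ be its Frobenius distance to the matrices of rank at most $k$.

For real $f$, real and complex approximants give the same distance, by the Eckart–Young theorem. Note that $\operatorname{mat}(\mathbf e(\zeta))$ has rank one.

## 2 Low-Rank Approximation of Toeplitz Eigenmatrices

### 2.1 The Model and The Problem

We keep the eigengap and replace the rank assumption by stationarity. Fix $\gamma\in(0,1)$.

**Assumption 1.** $T$ is a real symmetric positive semidefinite Toeplitz matrix of size $d$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy $\lambda_1>0$ and $\lambda_2\le\gamma\lambda_1$.

Let $x$ be a real unit top eigenvector of $T$. The quantity of interest is
$$\mathcal E_k=\sup\{\varepsilon_k(x):T\text{ satisfies Assumption 1}\}.$$
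We use the parameters
$$\Delta=1-\gamma,\qquad \alpha=\frac2\pi\arctan\sqrt\Delta,\qquad \kappa=\frac{\gamma}{2-\gamma}=\frac{1-\Delta}{1+\Delta}=\cos\pi\alpha .$$

In the proofs of upper bounds we scale $T$ so that $\lambda_1=1$, and put $B=I-T$ and $B[f]=f^*Bf$. Then $Bx=0$. Since $B$ is Toeplitz, $B[f]$ depends only on the values of $|f|$ on $\mathbb T$. Under Assumption 1 the top eigenvalue is simple, so reversing the coordinates of $x$ gives $\pm x$.

### 2.2 Approximation by a Linear Recurrence

Our first result needs no gap between $\lambda_1$ and $\lambda_2$.

**Proposition 1.** *Let $T\ne0$ be a positive semidefinite Toeplitz matrix with unit top eigenvector $x$, and let $1\le k<p$. There is a nonzero $q\in\mathbb C^{k+1}$ such that the orthogonal projection $r$ of $x$ onto*
$$\Big\{f\in\mathbb C^d:\ \sum_{i=0}^k\bar q_if_{t+i}=0\ \text{ for }0\le t<d-k\Big\}$$
*satisfies $\|x-r\|^2\le\lambda_{k+1}/\lambda_1$. In particular,*
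$$\varepsilon_k(x)^2\le\lambda_{k+1}/\lambda_1 .$$

*Proof.* For $q\neq0$, let $f_q$ minimize $\|x-qf\|$ over polynomials $f$ of degree less than $d-k$. Then $r=x-qf_q$, and $f_q$ depends continuously on $q$.

Put $q^\#(z)=z^k\overline{q(1/\bar z)}$ and $y_q=q^\#f_q\in\mathbb C^d$. On $\mathbb T$ we have $|y_q|=|qf_q|$. If $\tau^3=1$, then $y_{\tau q}=\bar\tau^2y_q=\tau y_q$.

Let $G(q)\in\mathbb C^k$ list the coordinates of $y_q$ along the top $k$ eigenvectors of $T$. If $G$ never vanished, $G/\|G\|$ would be a continuous map $S^{2k+1}\to S^{2k-1}$ commuting with multiplication by cube roots of unity. The Borsuk–Ulam theorem for free actions says that no such map exists (Dold, 1983).

Choose $q$ with $G(q)=0$, and put $m=\|r\|^2=x^*r$. Then
$$(1-\lambda_{k+1})(1-m)\le B[y_q]=B[x-r]=B[r]\le\|r\|^2-|x^*r|^2=m(1-m).$$
Hence $1-m\le\lambda_{k+1}$. Finally, all columns of $\operatorname{mat}(r)$ satisfy the same $p-k$ independent linear equations, so this matrix has rank at most $k$. ∎

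For $k=1$, the vector $r$ is a multiple of some $\mathbf e(\zeta_*)$ with $|\zeta_*|\le1$, or of its reversal. Under Assumption 1, the symmetry of $x$ therefore gives
$$|x(\zeta_*)|^2\ge\Delta\|\mathbf e(\zeta_*)\|^2. \tag{1}$$
We fix such a point and define $\delta=\max\{1-|\zeta_*|,\,1/d\}$.

## 3 Theoretical Analysis of the Approximation Error

The error is controlled by the mass that $x$ places near the ends of the window. Write $m_h=\sum_{j<h}x_j^2$.

**Lemma 1.** *Under Assumption 1, for $1\le k<p$ and $\ell=\lceil p/k\rceil$, we have $\varepsilon_k(x)^2\le4m_\ell/\Delta$.*

*Proof.* Extend $x$ by zero to $\mathbb Z$ and put $a_h=\sum_jx_jx_{j+h}$. Let $r$ be the restriction of $x$ to its last $h$ coordinates, so that $\|r\|^2=m_h$. The vector $z^h(x-r)\in\mathbb R^d$ has squared norm $1-m_h$ and inner product $a_h$ with $x$. Hence
$$\Delta(1-m_h-a_h^2)\le B[z^h(x-r)]=B[r]\le m_h ,$$
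and so $1-a_h^2\le2m_h/\Delta$.

Draw $\theta\in[0,2\pi]$ with density $|x(e^{i\theta})|^2/2\pi$, and put $y_j=x_je^{-ij\theta}$. Since $\mathbb E\cos h\theta=a_h$,
$$\mathbb E\sum_j|y_{j+h}-y_j|^2=2(1-a_h^2).$$
Thus some $\theta$ satisfies $\sum_{h=1}^{\ell-1}\sum_j|y_{j+h}-y_j|^2\le4(\ell-1)m_\ell/\Delta$.

Split every column of $\operatorname{mat}(y)$ in the same way into $k$ consecutive blocks of length $\ell-1$ or $\ell$. Replacing $y$ by its mean on each block gives a matrix of rank at most $k$. The squared error is
$$\sum_{\text{blocks }J}\frac1{|J|}\sum_{i<j\text{ in }J}|y_i-y_j|^2\le\frac{4m_\ell}\Delta .$$
The matrices $\operatorname{mat}(x)$ and $\operatorname{mat}(y)$ differ by diagonal unitary factors on the left and right, so $\varepsilon_k(x)=\varepsilon_k(y)$. ∎

We can now state the main result.

**Theorem 1.** *For each $\gamma\in(0,1)$ there are $c,C,p_0>0$ such that the following hold for $p\ge p_0$ and $1\le k\le cp$.*

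*(i) If $\gamma<1/2$, then*
$$c\,(kp)^{-\alpha}\le\mathcal E_k\le C\,(kp)^{-\alpha}.$$

*(ii) If $\gamma=1/2$ and $k\ge2$, then*
$$c\,(kp)^{-\alpha}\le\mathcal E_k\le C\,(kp/\log p)^{-\alpha}.$$

*(iii) If $\gamma>1/2$ and $k\ge2$, then*
$$2\gamma-1-C\big(p^{-1/2}+k/p\big)\le\mathcal E_k^2\le2\gamma-1+Ce^{-\sqrt p/4}.$$

*(iv) If $\gamma\ge1/2$, then $\gamma-Cp^{-1/2}\le\mathcal E_1^2\le\gamma$.*

*Proof.* The lower bounds are proved in §4. The upper bound in (iv) is Proposition 1. The other upper bounds are proved in Appendix A, in the following steps.

1. Lemma 3 associates with $T$ a weight on the circle whose past and future have correlation at most $\kappa$.
2. Lemma 4 factors this weight through an analytic function with values in a sector of opening $\pi(1-2\alpha)$.
3. Lemma 5 deduces that $m_h\lesssim(h\delta)^{2\alpha}$.
4. §A.4 combines this with Lemma 1. It also shows that if $d\delta$ is large, then $\mathbf e(\zeta_*)$ and its reversal capture nearly $2\Delta$ of the squared norm of $x$. This is impossible when $\gamma<1/2$. ∎

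**Remark 1.** As $\gamma$ increases from $0$ to $1/2$, the exponent $\alpha$ decreases from $1/2$ to $\arccos(1/3)/\pi\approx0.392$. Beyond $1/2$, raising the rank from $2$ to any $o(p)$ gains nothing asymptotically in the worst case.

To draw the statistical consequences, suppose that we observe $A=T+E$ with $E$ symmetric. Let $\mathcal S_k$ be the set of real unit vectors whose matricization has rank at most $k$. Put $\rho_k(E)=\max_{v\in\mathcal S_k}|v^\top Ev|$. The estimator of Balasubramanian et al. (2019) maximizes $v^\top Av$ over $\mathcal S_k$, and every iterate of SMART-PM lies in $\mathcal S_k$.

**Corollary 1.** *Under Assumption 1, every $\hat x\in\mathcal S_k$ satisfies $\sin\angle(\hat x,x)\ge\varepsilon_k(x)$. If $\hat x$ maximizes $v^\top Av$ over $\mathcal S_k$, then*
$$\sin\angle(\hat x,x)\lesssim\varepsilon_k(x)+\rho_{2k}(E)/\lambda_1 .$$

*Proof.* The first claim holds because scalar multiples of $\hat x$ also reshape to rank at most $k$.

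For the second, let $x_k\in\mathcal S_k$ satisfy $\sin\angle(x_k,x)=\varepsilon_k(x)=:\varepsilon$, and put $s=\sin\angle(\hat x,x)$. The matrix $\hat x\hat x^\top-x_kx_k^\top$ has nuclear norm $2\sin\angle(\hat x,x_k)\le2(s+\varepsilon)$. The unit vectors in its range lie in $\mathcal S_{2k}$. By optimality of $\hat x$,
$$\Delta s^2\le B[\hat x]\le B[x_k]+2\rho_{2k}(E)(s+\varepsilon)\le\varepsilon^2+2\rho_{2k}(E)(s+\varepsilon).$$
Solving for $s$ proves the claim. ∎

For $\gamma<1/2$, the rank assumption can therefore be removed at the price of an additive term of order $(kp)^{-\alpha}$, and no estimator of rank $k$ pays less. For $\gamma>1/2$ it cannot be removed. Whatever its initializer, SMART-PM with $k=o(p)$ has worst-case error at least $\sqrt{2\gamma-1}-o(1)$, even when $E=0$.

## 4 Extremal Examples

Both constructions use period $n=d-1$, one less than the length of the window. Let $F:\mathbb R^d\to\mathbb R^{\mathbb Z_n}$ add the coordinates whose indices agree modulo $n$. Let $\iota\in\mathbb R^{\mathbb Z_n}$ be the unit vector at $0$. Then $FF^\top=I+\iota\iota^\top$.

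For $0\le l\le n/2$, let $\Pi_l$ be the real orthogonal projection onto the frequencies $\pm2\pi l/n$. These projections are circulant and sum to $I$. Each $F^\top\Pi_lF$ is symmetric and Toeplitz.

We need one standard estimate.

**Lemma 2.** *Let $f_l\in\mathbb R^d$ satisfy $\|\sum a_lf_l\|\le\tau\|a\|$ for all $a$. Let $\xi_l$ be independent and centered, with $|\xi_l|\le1$. Then $\|\operatorname{mat}(\sum\xi_lf_l)\|\le C\tau\sqrt p$ with probability at least $3/4$.*

*Proof.* For unit $u,v\in\mathbb R^p$ we have $\sum_l\langle f_l,v\otimes u\rangle^2\le\tau^2$. By Hoeffding's inequality, $u^\top\operatorname{mat}(\sum\xi_lf_l)v$ exceeds $s$ with probability at most $e^{-s^2/2\tau^2}$. Take a union bound over $u,v$ in a $1/4$-net of the sphere with at most $9^p$ points. ∎

### 4.1 A Constant Error Above the Threshold

Let $\Pi$ be the sum of some of the $\Pi_l$, and put $\rho=\iota^\top\Pi\iota=\operatorname{rank}(\Pi)/n$. The Toeplitz matrix $T=F^\top\Pi F$ is positive semidefinite and has the same nonzero eigenvalues as
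$$\Pi FF^\top\Pi=\Pi+(\Pi\iota)(\Pi\iota)^\top .$$
So $\lambda_1=1+\rho$ and $\lambda_2\le1$. A top eigenvector is $F^\top\Pi\iota$, whose squared norm is $\rho+\rho^2$.

The choice $\Pi=I$ is Example 1. It proves the lower bound in (iv) for $\gamma=1/2$.

For $\gamma>1/2$, include each $\Pi_l$ independently with probability $\bar\rho=\Delta/\gamma+p^{-1/2}$, which is less than $1$ for large $p$. By Chebyshev's inequality, $|\rho-\bar\rho|\le p^{-1/2}$ with probability tending to one. On this event $\rho\ge\Delta/\gamma$, so Assumption 1 holds.

Write $F^\top\Pi\iota=\bar\rho F^\top\iota+y$. Lemma 2 applies to $y$, with $f_l=F^\top\Pi_l\iota$ and $\tau=2/\sqrt n$. We may therefore fix an outcome for which also $\|\operatorname{mat}(y)\|\lesssim p^{-1/2}$. Since $\bar\rho^2/(\rho+\rho^2)=\Delta+O(p^{-1/2})$,
$$\big\|\operatorname{mat}(x)-\sqrt\Delta\,\operatorname{diag}(1,0,\dots,0,1)\big\|\lesssim p^{-1/2}.$$
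The two largest singular values of $\operatorname{mat}(x)$ are thus $\sqrt\Delta+O(p^{-1/2})$, and all others are $O(p^{-1/2})$. This proves the lower bounds in (iii) and (iv).

### 4.2 The Sharp Exponent

We prove $\mathcal E_k\gtrsim(kp)^{-\alpha}$ for every $\gamma\in(0,1)$, which gives the lower bounds in (i) and (ii). We first build an eigenvector with a heavy boundary layer of width $h\asymp p/k$. A random perturbation then spreads part of this layer over many singular directions.

Let $2\le h\le p$ be an integer, to be chosen in Step 5. Put $D=d+2h$ and $\beta=\frac12-\alpha$, so that $\sin\pi\beta=\kappa$. Implicit constants do not depend on $h$.

**Step 1: a Toeplitz contraction.** For $|s|<D$ let
$$K(s)=\frac1{2D\cos(\pi s/2D)} .$$
The inequalities $\sin t\le t$ and $\sec''\ge\sec^3$ give
$$K(s)\ge\frac1{\pi(D-|s|)},\qquad K''(s)\ge\frac1{\pi(D-|s|)^3}. \tag{2}$$
The operator on $L^2(0,D)$ with kernel $K(s-s')$ has norm at most one. Indeed, the unitary change of variable $\xi=\tan(\pi s/2D)$ turns its kernel into $1/(\pi(1+\xi\xi'))$ on $(0,\infty)$. After the substitution $\xi'\mapsto1/\xi'$, the claim is Hilbert's inequality.

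Compress this operator to step functions on the first $d+h$ unit intervals. This gives a symmetric Toeplitz matrix $\Gamma$ with $\|\Gamma\|\le1$. Let $M_\pm:\mathbb R^d\to\mathbb R^{d+h}$ be multiplication by $(1\pm z^h)/2$, and put $W=M_+^\top\Gamma M_+$. Then
$$|f^\top Wf|\le\|M_+f\|^2=\|f\|^2-\|M_-f\|^2. \tag{3}$$
Moreover $W_{ij}=\omega(i-j)$, where $\omega(t)=\mathbb EK(t+Z)$ for a symmetric random variable $Z$ with $|Z|\le h+1$. Thus $\omega$ is even and convex, and $\omega\ge K$.

**Step 2: the boundary layer.** Let $u=(I-\kappa W)^{-1}\mathbf 1$. This vector is positive and invariant under reversal, so
$$u_i=1+\kappa\sum_j\omega(d-1-i-j)\,u_j. \tag{4}$$
In particular $u$ is convex, and hence nonincreasing on the first half of the window. We claim that
$$u_j\gtrsim(d/h)^\beta\qquad(0\le j\le h). \tag{5}$$

Put $a=h+\frac12$ and $b=a+d$. Define $U(t)=u_j$ on $[a+j,a+j+1)$, and let
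$$(\mathcal Cf)(t)=\frac\kappa\pi\int_a^b\frac{f(s)}{t+s}\,ds .$$
By (2) and (4), $U\ge1+\mathcal CU$ on $[a,b)$.

Now let $V(t)=t^{-\beta}-a^{1-2\beta}t^{\beta-1}$. For $0<\nu<1$ we have $\int_0^\infty s^{-\nu}(t+s)^{-1}ds=\pi t^{-\nu}/\sin\pi\nu$. Taking $\nu=\beta$ and $\nu=1-\beta$ gives
$$V(t)=\frac\kappa\pi\int_0^\infty\frac{V(s)}{t+s}\,ds\le(\mathcal CV)(t)+b^{-\beta}.$$
The inequality uses $V\le0$ on $(0,a)$, $V(s)\le s^{-\beta}$ on $(b,\infty)$, and $\kappa\le\pi\beta$.

Hence $(I-\mathcal C)(U-b^\beta V)\ge0$. The operator $\mathcal C$ has a positive kernel and norm at most $\kappa<1$ on $L^2(a,b)$, so $U\ge b^\beta V$. Evaluating at $t=2a$ gives $u_h\ge(1-2^{-2\alpha})(b/2a)^\beta$, which proves (5).

**Step 3: many large Fourier coefficients.** Take second differences in (4) and keep only the terms with $j\le h$. By (2) and (5),
$$u_{i+1}-2u_i+u_{i-1}\gtrsim h^{-2}(d/h)^\beta\qquad(1\le i\le h).$$
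The sequence $v=Fu$ is even on $\mathbb Z_n$. Its cyclic second differences $s_i$ sum to zero. For $i\ne0$ they are at least those of $u$, and so are nonnegative. For $\theta=2\pi l/n$ it follows that
$$4\sin^2(\theta/2)\sum_iv_i\cos i\theta=\sum_{i\ne0}s_i(1-\cos i\theta).$$
Let $\Lambda$ be the set of $l$ with $\pi/2\le h\theta\le\pi$, so that $|\Lambda|\asymp d/h$. For $l\in\Lambda$, the terms with $h/2\le i\le h$ show that $\sum_iv_i\cos i\theta\gtrsim h(d/h)^\beta$. Therefore
$$\|\Pi_lv\|\ge\tau:=c\,h\,d^{-1/2}(d/h)^\beta\qquad(l\in\Lambda).$$

**Step 4: a perturbation that preserves the gap.** For signs $\xi_l$, define the symmetric Toeplitz matrix
$$N=\sum_{l\in\Lambda}\xi_l\frac{\tau}{\|\Pi_lv\|}F^\top\Pi_lF .$$
Let $S$ be the cyclic shift on $\mathbb Z_n$. Since $|1-e^{ih\theta}|^2\ge2$ for $l\in\Lambda$,
$$|f^\top Nf|\le\sum_{l\in\Lambda}\|\Pi_lFf\|^2\le\tfrac12\|(I-S^h)Ff\|^2\le4\|M_-f\|^2 .$$
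For the last step, note that $(I-S^h)Ff$ is the reduction of $2M_-f$ modulo $n$, and that this reduction merges at most two coordinates at a time. By (3), $\|W+\eta N\|\le1$ whenever $|\eta|\le1/4$.

For such $\eta$ define
$$u^\eta=\big(I-\kappa(W+\eta N)\big)^{-1}\mathbf 1,\qquad T_\eta=\frac\gamma2(I+W+\eta N)+\frac{1-\gamma/2}{\mathbf 1^\top u^\eta}\,\mathbf 1\mathbf 1^\top .$$
The first summand of $T_\eta$ has spectrum in $[0,\gamma]$. The second is positive semidefinite of rank one. So $T_\eta$ is a positive semidefinite Toeplitz matrix with $\lambda_2\le\gamma$. Since $\gamma/2=\kappa(1-\gamma/2)$, we have $T_\eta u^\eta=u^\eta$. Thus $T_\eta$ satisfies Assumption 1 and has top eigenvector $u^\eta$, with $\|u^\eta\|\lesssim\sqrt d$.

**Step 5: distance from low rank.** Put $y=\kappa(I-\kappa W)^{-1}Nu$. The singular values of $(I-\kappa W)^{-1}F^\top$ are bounded above and below. Hence
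$$\|y\|\asymp\|Nu\|\asymp\tau\sqrt{d/h}\asymp\sqrt d\,(h/d)^\alpha .$$
By Lemma 2, some choice of signs gives $\|\operatorname{mat}(y)\|^2\lesssim\tau^2p\asymp\|y\|^2h/p$.

Take $h=\lfloor c_1p/k\rfloor$, with $c_1$ so small that $2k\|\operatorname{mat}(y)\|^2\le\frac34\|y\|^2$. We have $h\ge2$ when $k\le c_1p/2$. Then $\varepsilon_{2k}(y)\ge\|y\|/2$.

Applying the resolvent identity twice gives $\|u^\eta-u-\eta y\|\le C\eta^2\|y\|$. For a small enough constant $\eta>0$,
$$\varepsilon_k(u^\eta)+\varepsilon_k(u^{-\eta})\ge\varepsilon_{2k}(u^\eta-u^{-\eta})\ge(\eta-2C\eta^2)\|y\|\gtrsim\|y\| .$$
So the unit top eigenvector of $T_\eta$ or of $T_{-\eta}$ has rank-$k$ error $\gtrsim(h/d)^\alpha\asymp(kp)^{-\alpha}$. ∎

## 5 Discussion

For stationary data, an eigenvalue ratio below $1/2$ forces a nearly rank-one eigenmatrix. Above $1/2$, low rank is a separate assumption. These are worst-case statements, so they do not conflict with simulations on particular random ensembles.

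Balasubramanian et al. (2019) also asked about reshaping into tensors. The vector $\mathbf e(\zeta)$ has rank one in every such reshaping. So (1) always provides a rank-one tensor whose squared correlation with $x$ is at least $1-\lambda_2/\lambda_1$.

Three questions remain open. We do not know whether the logarithm in Theorem 1(ii) is needed. When the gap lies below a cluster of leading eigenvalues, as for a real sinusoid of generic frequency, Proposition 1 applies but the sharp rate is unknown. Finally, the upper bound in Corollary 1 concerns the global maximizer, and we have not proved it for the iterates of SMART-PM.

## References

Adamyan, V. M., D. Z. Arov, and M. G. Krein (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sbornik 15*.

Balasubramanian, K., E. Y. Chen, J. Fan, and X. Wu (2019). Low-rank principal eigenmatrix analysis. arXiv:1904.12369.

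Böttcher, A., S. Grudsky, and E. Maksimenko (2010). On the structure of the eigenvectors of large Hermitian Toeplitz band matrices. *Oper. Theory Adv. Appl. 210*.

Dold, A. (1983). Simple proofs of some Borsuk–Ulam results. *Contemp. Math. 19*.

Grenander, U. and G. Szegő (1958). *Toeplitz Forms and Their Applications*. University of California Press.

Helson, H. and D. Sarason (1967). Past and future. *Math. Scand. 21*.

Helson, H. and G. Szegő (1960). A problem in prediction theory. *Ann. Mat. Pura Appl. 51*.

Hersch, J. (1970). Quatre propriétés isopérimétriques de membranes sphériques homogènes. *C. R. Acad. Sci. Paris 270*.

Kadec, M. I. (1964). The exact value of the Paley–Wiener constant. *Soviet Math. Dokl. 5*.

Kapralov, M., H. Lawrence, M. Makarov, C. Musco, and K. Sheth (2022). Toeplitz low-rank approximation with sublinear query complexity. arXiv:2211.11328.

Khoromskij, B. N. (2011). $O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling. *Constr. Approx. 34*.

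Nehari, Z. (1957). On bounded bilinear forms. *Ann. of Math. 65*.

*On dominant eigenvectors of Toeplitz covariance matrices.* Preprint, arXiv:2612.41330.

Pavlov, B. S. (1979). Basicity of an exponential system and Muckenhoupt's condition. *Soviet Math. Dokl. 20*.

Piccinini, L. C. and S. Spagnolo (1972). On the Hölder continuity of solutions of second order elliptic equations in two variables. *Ann. Scuola Norm. Sup. Pisa 26*.

Slepian, D. (1978). Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case. *Bell System Tech. J. 57*.

## Appendix A. Proof of the Upper Bounds in Theorem 1

Throughout, Assumption 1 holds, $\lambda_1=1$, and $p$ is large.

### A.1 The Angle Between Past and Future

The matrix $B$ is positive semidefinite and Toeplitz, of rank $d-1$. By Carathéodory's theorem (Grenander and Szegő, 1958, Chapter 4), any such matrix can be written as
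$$B=\sum_{i=1}^{d-1}\nu_i\,\mathbf e(\eta_i)\mathbf e(\eta_i)^*,$$
with $\nu_i>0$ and distinct $\eta_i\in\mathbb T$. Since $Bx=0$ and $x$ is real, the polynomial $x(z)$ has degree $d-1$ and its zeros are exactly the $\eta_i$.

Let $\mu$ be the measure with mass $1/(\nu_i|x'(\eta_i)|^2)$ at $\eta_i$. For a function $\phi$ on $\mathbb T$ put
$$L\phi=\sum_i\frac{\phi(\eta_i)}{x'(\eta_i)}\,\mathbf e(\eta_i).$$
The Gram matrix of the vectors $\sqrt{\nu_i}\,\mathbf e(\eta_i)$ has as its eigenvalues the nonzero eigenvalues of $B$. These lie in $[\Delta,1]$. Writing $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, we get
$$\Delta\|\phi\|_\mu^2\le\|L\phi\|^2\le\|\phi\|_\mu^2. \tag{6}$$

We smooth $\mu$ at scale $1/d$. Let $b(z)=\sum_jb_jz^j$ be the positive multiple of $(1+z+\dots+z^{\lfloor d/3\rfloor-1})^3$ with $\|b\|=1$. Its degree is at most $d-3$, and on $\mathbb T$
$$|b(z)|^2\lesssim d\,(1+d|1-z|)^{-6}. \tag{7}$$
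Define $w(z)=\int|b(z\bar\eta)|^2\,d\mu(\eta)$ and $\|\phi\|_w^2=\int_{\mathbb T}|\phi|^2w$.

**Lemma 3.** *Let $\phi,\psi$ be Laurent polynomials. Suppose that all exponents of $\phi$ are at least $0$ and all exponents of $\psi$ are at most $-2$. Then*
$$\Big|\int_{\mathbb T}\phi\bar\psi w\Big|\le\kappa\|\phi\|_w\|\psi\|_w .$$

*Proof.* First suppose that the exponents of $\phi$ lie in $[0,a]$ and those of $\psi$ lie in $[-a',-2]$, with $a+a'\le d-2$. By the residue theorem,
$$\sum_i\eta_i^l/x'(\eta_i)=0\qquad(0\le l\le d-3).$$
Hence $(L\phi)_j=0$ for $j\le d-3-a$, and $(L\psi)_j=0$ for $j\ge a'$. So $L\phi$ and $L\psi$ have disjoint supports.

If neither has $\mu$-norm zero, rescale so that $\|\phi\|_\mu=\|\psi\|_\mu=1$ and $s=\langle\phi,\psi\rangle_\mu\ge0$. By (6),
$$\Delta(2+2s)\le\|L\phi+L\psi\|^2=\|L\phi-L\psi\|^2\le2-2s .$$
Thus $s\le\kappa$. We have shown that $|\langle\phi,\psi\rangle_\mu|\le\kappa\|\phi\|_\mu\|\psi\|_\mu$ under the restriction on the exponents.

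In general, put $\phi^{(t)}=\sum_jb_{j-t}\phi_jz^j$ for $t\in\mathbb Z$, and define $\psi^{(t)}$ likewise. We have
$$\int_{\mathbb T}z^{j-l}w=\sum_tb_{j-t}b_{l-t}\int\eta^{j-l}d\mu .$$
Consequently $\int_{\mathbb T}\phi\bar\psi w=\sum_t\langle\phi^{(t)},\psi^{(t)}\rangle_\mu$, and the same identity holds for the squared norms. Whenever both are nonzero, $\phi^{(t)}$ and $\psi^{(t)}$ satisfy the restriction above. Summing over $t$ and using the Cauchy–Schwarz inequality finishes the proof. ∎

### A.2 The Factorization of the Weight

The next lemma is the argument of Helson and Sarason (1967), with the angle tracked. We use Nehari's theorem (1957) in the following form. For $\Psi\in L^\infty(\mathbb T)$, the distance from $\Psi$ to the Hardy space $H^\infty$ is attained, and it equals the supremum of $|\int_{\mathbb T}zf_1f_2\Psi|$ over unit vectors $f_1,f_2\in H^2$.

**Lemma 4.** *There are a point $z_0$ with $|z_0|\le1$ and a zero-free analytic function $g$ on the unit disc such that $|\arg g|\le\frac\pi2(1-2\alpha)$ and*
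$$w(z)\asymp|1-\bar z_0z|^2|g(z)|\quad\text{a.e. on }\mathbb T .$$

*Proof.* The weight $w$ is a nonzero, nonnegative trigonometric polynomial. So $w=|Q|^2$ for a polynomial $Q$ with no zeros in the open disc. The polynomial multiples of $Q$ are dense in $H^2$.

By Lemma 3 and Nehari's theorem, $z\bar Q/Q$ is within distance $\kappa$ of $H^\infty$. Multiplying by $\bar zQ^2$, we obtain $f\in H^\infty$ with $|w-\bar zf|\le\kappa w$. Hence $|f|\asymp w$ and
$$|\arg(\bar zf)|\le\arcsin\kappa=\tfrac\pi2(1-2\alpha).$$

Let $g$ be a zero-free analytic function whose argument is the harmonic extension of $\arg(\bar zf)$. Then
$$|g^{\pm1}|\lesssim\operatorname{Re}g^{\pm1}, \tag{8}$$
so $g^{\pm1}\in H^1$.

The function $\bar zf/g$ is nonnegative on $\mathbb T$, and its Fourier coefficients vanish below $-1$. It is therefore a nonnegative trigonometric polynomial of degree at most one. Such a polynomial is a positive multiple of $|1-\bar z_0z|^2$ for some $|z_0|\le1$. Absorb the multiple into $g$. ∎

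### A.3 The Decay of the Eigenvector at the Boundary

**Lemma 5.** *With $\delta$ as defined after (1), $m_h\lesssim(h\delta)^{2\alpha}$ for $1\le h\le d$.*

*Proof.* We may assume $h\delta\le1/8$. Let $\Omega=\{|\zeta|\le1-1/d\}$. For $\zeta,\zeta'\in\Omega$ define
$$v(\zeta)=\frac{\mathbf e(\zeta)}{x(\zeta)},\qquad\Phi(\zeta)=\frac{|1-\bar z_0\zeta|^2|g(\zeta)|}{1-|\zeta|},\qquad J(\zeta,\zeta')=\int\frac{d\mu(z)}{|z-\zeta|^2|z-\zeta'|^2}.$$
By the Cauchy–Schwarz inequality, $\|v(\zeta)\|\ge1$.

**Step 1: comparing $v$ with $\Phi$.** By the residue theorem, the $j$-th coordinate of $L[(z-\zeta)^{-1}]+v(\zeta)$ is $0$ for $j<d-1$, and is $1/x_{d-1}$ for $j=d-1$. This vector does not depend on $\zeta$. So (6) gives
$$\|v(\zeta)-v(\zeta')\|^2\asymp|\zeta-\zeta'|^2J(\zeta,\zeta'),\qquad\|v'(\zeta)\|^2\asymp J(\zeta,\zeta).$$

The values of the integrand of $J$ at two points $z,\eta\in\mathbb T$ differ by a factor of at most $(1+d|z-\eta|)^4$. By (7) and $\|b\|=1$, replacing $\mu$ by $w$ changes $J$ by at most a constant factor. Lemma 4 then gives
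$$J(\zeta,\zeta')\asymp\int_{\mathbb T}\frac{|1-\bar z_0z|^2|g(z)|}{|z-\zeta|^2|z-\zeta'|^2}.$$

The function $(1-\bar z_0z)^2g(z)/(1-\bar\zeta'z)^2$ lies in $H^1$, so its modulus at $\zeta$ is at most the Poisson integral of its boundary modulus. Hence
$$J(\zeta,\zeta')\gtrsim\Phi(\zeta)/|1-\bar\zeta'\zeta|^2 .$$
In the other direction, for $z\in\mathbb T$,
$$|1-\bar z_0z|\le|1-\bar z_0\zeta|+|z-\zeta|\le\frac{2|1-\bar z_0\zeta|\,|z-\zeta|}{1-|\zeta|}.$$
Together with (8) and the Poisson formula for $\operatorname{Re}g$, this gives $J(\zeta,\zeta)\lesssim\Phi(\zeta)/(1-|\zeta|)^2$. We conclude that
$$\Phi(\zeta)\asymp(1-|\zeta|)^2\|v'(\zeta)\|^2,\qquad\Big|\frac{\zeta-\zeta'}{1-\bar\zeta'\zeta}\Big|^2\Phi(\zeta)\lesssim\|v(\zeta)-v(\zeta')\|^2. \tag{9}$$

Moving $z_0$ to the nearest point of $\Omega$ changes $\Phi$ by a factor of at most $4$ on $\Omega$, and so preserves (9). From now on we take $z_0\in\Omega$ and write $\delta_0=1-|z_0|$.

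**Step 2: the growth of $\Phi$.** We have
$$\|v'(\zeta)\|\ge\frac{\operatorname{dist}(\mathbf e'(\zeta),\mathbb C\,\mathbf e(\zeta))}{|x(\zeta)|},\qquad|x(\zeta)|^2\le\frac1{1-|\zeta|}.$$
The squared distance here is $\gtrsim(1-|\zeta|)^{-3}$. For $|\zeta|<1/2$, this follows from the first two coordinates. Otherwise use the first $M=\lfloor1/(1-|\zeta|)\rfloor$ coordinates. On these $|\zeta|^j\ge1/4$, and $\min_a\sum_{j<M}|j-a|^2\gtrsim M^3$.

By (9), $\Phi\gtrsim1$ on $\Omega$. At $\zeta=z_0$ this says that $|g(z_0)|\gtrsim1/\delta_0$.

The function $G=g^{1/(1-2\alpha)}$ has nonnegative real part. With $\varrho=|\zeta-z_0|/|1-\bar z_0\zeta|$, the Schwarz lemma gives
$$\frac{|G(\zeta)|}{|G(z_0)|}\ge\frac{1-\varrho}{1+\varrho}\ge\frac{1-\varrho^2}4\ge\frac{\delta_0(1-|\zeta|)}{4|1-\bar z_0\zeta|^2}.$$
Substituting in the definition of $\Phi$, we get
$$\Phi(\zeta)\gtrsim\Big(\frac{|1-\bar z_0\zeta|^2}{\delta_0(1-|\zeta|)}\Big)^{2\alpha}\qquad(\zeta\in\Omega). \tag{10}$$

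**Step 3: locating $z_0$.** There is a point $\zeta_1$ with $|\zeta_1|=1-\delta$ and $|x(\zeta_1)|^2\gtrsim1/\delta$. If $\zeta_*\in\Omega$, take $\zeta_1=\zeta_*$ and use (1). Otherwise (1) gives $|x(\zeta_*)|^2\gtrsim d$, and we use the fact that $r^{-(d-1)}\max_{|z|=r}|x(z)|$ is nonincreasing in $r$.

At $\zeta_1$ we have $\|\mathbf e\|\le\delta^{-1/2}$ and $|x'|\le\|\mathbf e'\|\lesssim\delta^{-3/2}$. Therefore $\|v(\zeta_1)\|\lesssim1$ and $\|v'(\zeta_1)\|\lesssim1/\delta$. By (9), $\Phi(\zeta_1)\lesssim1$. Since $|1-\bar z_0\zeta_1|\ge\delta_0$, inequality (10) yields
$$\delta_0\lesssim\delta. \tag{11}$$

**Step 4: integrating over a circle.** Let $r=1-1/(2h)$ and $|\zeta|=r$. Then $|\zeta-\zeta_1|\ge3\delta$, and so
$$|1-\bar\zeta_1\zeta|\le2\delta+|\zeta-\zeta_1|\le2|\zeta-\zeta_1| .$$
Apply the second part of (9) with $\zeta'=\zeta_1$. Since $\|v(\zeta_1)\|\lesssim1\le\|v(\zeta)\|$,
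$$\Phi(\zeta)\lesssim\|v(\zeta)\|^2\le\frac1{(1-r)|x(\zeta)|^2}.$$
Put $\zeta_2=r^2z_0$. Using $r^{2h}\ge1/4$, then (8), and then the Poisson formula, we obtain
$$m_h\le4\int_{\mathbb T}|x(rz)|^2\lesssim\int_{\mathbb T}\frac{\operatorname{Re}(1/g(rz))}{|1-r\bar z_0z|^2}=\frac{\operatorname{Re}(1/g(\zeta_2))}{1-r^2|z_0|^2}.$$
Now $1-r^2|z_0|^2=|1-\bar z_0\zeta_2|\asymp1-|\zeta_2|\ge1-r$. By (10) and (11),
$$m_h\lesssim\frac1{\Phi(\zeta_2)}\lesssim\Big(\frac{\delta_0}{1-r}\Big)^{2\alpha}\lesssim(h\delta)^{2\alpha}. \qquad∎$$

### A.4 The Error Analysis in the Three Regimes

Put $t=d\delta\ge1$. Lemmas 1 and 5 give
$$\varepsilon_k(x)^2\lesssim(t/kp)^{2\alpha}. \tag{12}$$
We claim that also
$$0\le\varepsilon_2(x)^2\le2\gamma-1+Ce^{-t/4}. \tag{13}$$

For $t=1$ this holds once $C$ is large. For $t>1$ we have $|\zeta_*|=1-\delta$. Let $e_1$ be $\mathbf e(\zeta_*)$ scaled to unit norm, and let $e_2$ be its reversal. Then
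$$|e_1^*e_2|\le\frac{d\,|\zeta_*|^{d-1}}{\|\mathbf e(\zeta_*)\|^2}\lesssim te^{-t/2}\lesssim e^{-t/4}.$$
By (1) and the symmetry of $x$, we have $|e_i^*x|^2\ge\Delta$ for $i=1,2$. So the projection of $x$ onto the span of $e_1$ and $e_2$ has squared norm at least $2\Delta/(1+|e_1^*e_2|)$. Every vector in this span reshapes to rank at most two. This proves (13).

If $\gamma<1/2$, then (13) forces $t\lesssim1$, and (12) gives (i).

If $\gamma=1/2$, use (12) when $t\le8\log p$. Otherwise (13) gives $\varepsilon_k(x)^2\lesssim p^{-2}\le(kp)^{-2\alpha}$ for $k\ge2$. This proves (ii).

If $\gamma>1/2$, use (13) when $t\ge\sqrt p$. Otherwise (12) gives $\varepsilon_k(x)^2\lesssim p^{-\alpha}$, which is less than $2\gamma-1$ for large $p$. This proves (iii) and completes the proof of Theorem 1. ∎
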